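\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharpness of Two-Layer Linear Networks:\\ Short Proofs of Progressive Sharpening and Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under gradient descent with step size $\eta$, the sharpness of a neural network tends to climb to $2/\eta$ and then remain near that value. Li, Wang and Li proved two theorems about this behavior in wide two-layer linear networks, one on progressive sharpening and one on the edge of stability (EOS). This paper gives short, self-contained proofs of both. For the EOS theorem, we never compute the change of the sharpness over a step. The residual is bounded by the Cauchy--Schwarz inequality, and it would grow without bound if the sharpness stayed high. Progressive sharpening follows from a telescoping sum and a matrix inequality. The proofs need neither the assumed upper bound on the sharpness nor the assumed bound on ratios of consecutive data eigenvalues.
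\end{abstract}

\section{Introduction}

Gradient descent (GD) with step size $\eta$ is unstable on a quadratic whose sharpness, or largest curvature, exceeds $2/\eta$. Cohen et al.~\cite{cohen} found that neural network training moves toward this threshold. The sharpness first rises, which is called \emph{progressive sharpening} (PS). It then fluctuates near $2/\eta$ while the loss continues to fall on average, which is called the \emph{edge of stability} (EOS).

Li, Wang and Li~\cite{lwl} gave an early analysis of both effects for a two-layer linear network with many data points. Their PS theorem shows that the sharpness increases at the start of training. Their EOS theorem shows that the top component of the residual grows geometrically while the sharpness is too large, that the sharpness must then come down, and that the rest of the residual stays close to a stable trajectory. The proofs take thirteen lemmas and several supporting computations. Our purpose is to reach these conclusions by a much shorter route.

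\subsection{Our Contributions}

(Theorem~\ref{thm:ps}) We prove the PS theorem. In \cite[Lemma C.3]{lwl}, the movement of the hidden layer is split into six terms that are estimated separately. We show that its leading part telescopes. Lemmas C.4--C.6 of \cite{lwl} then look for a partly fitted eigendirection at each time, which requires a condition on the data spectrum. We replace this argument by one matrix inequality and drop the condition.

(Theorem~\ref{thm:eos}) We prove the EOS theorem with explicit constants. The original proof uses an exact formula for the increment of an approximate sharpness, two estimates of that formula, and an interpolation between consecutive Gram matrices \cite[Lemmas C.7--C.9 and C.12]{lwl}. None of these is needed here. The upper bound on the sharpness, which is an assumption in \cite{lwl}, becomes a conclusion.

The complete proofs are in Appendix~\ref{app}. They use only elementary linear algebra and quote no outside result.

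\subsection{Related work}

\textbf{Edge of stability.} The closest work is \cite{lwl}, and we know of no other proof of its two theorems. We keep its setting and three of its ideas: comparing the residual with a product of commuting matrices, separating the top data eigendirection, and treating the coupling to the other directions as a perturbation. Lewkowycz et al.~\cite{catapult} described the related catapult effect, and Damian et al.~\cite{damian} gave a general account of self-stabilization. Liu et al.~\cite{liu} prove PS and EOS for a width-one network with two inputs. Kapoor and Ge~\cite{kapoor} study a rank-one model with logistic loss. The observation that bounded weights prevent the loss from diverging is used for catapult dynamics by Meltzer et al.~\cite{meltzer}.

\noindent\textbf{Balance between layers.} Gradient flow conserves the difference between the squared norms of adjacent linear layers \cite{ach,dhl}. The change of this quantity under finite steps is studied in \cite{wang,kreisler,bw}. In particular, Beneventano and Woodworth~\cite{bw} bound the parameter norm along the GD trajectory for scalar inputs. Lemma~\ref{lem:apriori} applies the same principle to general data.

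\noindent\textbf{Kernel dynamics.} The induction that opens Lemma~\ref{lem:gamma} is standard for wide networks \cite{du}. The kernel of a linear network is known to acquire a rank-one term along its own predictions under gradient flow \cite{abp}. Our identity~\eqref{eq:telescope} is a discrete counterpart of this fact.

\section{Preliminaries}

\textbf{Notations:} The inputs are the columns of $X\in\mathbb R^{d\times n}$, and the labels form the vector $Y\in\{\pm1\}^n$. At step $t$, the prediction vector is $F(t)$, the residual is $D(t)=F(t)-Y$, and the loss is $\|D(t)\|^2/n$. We use the Euclidean norm for vectors, the operator norm for matrices, and $\preceq$ for the positive semidefinite order.

\noindent\textbf{Gram matrix and sharpness:} Let $J(t)$ be the Jacobian of $F$ with respect to the weights. As in \cite{lwl}, the Gram matrix is $M(t)=\frac2nJ(t)J(t)^\top$ and the sharpness is $\Lambda(t)=\lambda_{\max}(M(t))$. In the terminology of that paper, Phase~I is the rise of $\Lambda$ toward $2/\eta$. Phases II--IV are its overshoot, its fall, and the recovery of the loss.

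\section{Results for Two-Layer Linear Networks}\label{sec:main}

\subsection{Setting and basic notations}

\textbf{Model:} The weights are $A\in\mathbb R^m$ and $W\in\mathbb R^{m\times d}$, and $F=m^{-1/2}X^\top W^\top A$.

\noindent\textbf{Dataset:} The matrix $K=X^\top X$ has rank $r\le d$. Its nonzero eigenvalues are $\lambda_1\ge\dots\ge\lambda_r$, with orthonormal eigenvectors $v_1,\dots,v_r$. We write $\lambda_1=c_1n$, where $c_1=\Theta(1)$. The labels can be fitted exactly, that is, $Y\in\operatorname{range}K$.

\noindent\textbf{Initialization:} We use only the following properties of the initialization and step size in \cite{lwl}:
\[
\|A(0)\|^2=m,\qquad W(0)^\top W(0)=\tfrac md I,\qquad F(0)=0,\qquad \Lambda(0)<2/\eta .
\]

\noindent\textbf{Update rule:} One GD step is
\[
A(t+1)=A(t)-\tfrac{2\eta}{n\sqrt m}W(t)XD(t),\qquad
W(t+1)=W(t)-\tfrac{2\eta}{n\sqrt m}A(t)D(t)^\top X^\top .
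\]
The theorems involve three matrices, each evaluated at time $t$:
\begin{gather*}
M=\tfrac2{mn}\bigl(\|A\|^2K+X^\top W^\top WX\bigr),\qquad
M^*=M-\tfrac{4\eta}{n^2m}(D^\top F)K,\\
\Gamma=\tfrac2{mn}\bigl(X^\top W^\top WX-\tfrac mdK\bigr).
\end{gather*}
The approximate sharpness is $\Lambda^*(t)=v_1^\top M(t)v_1$. With $P=I-v_1v_1^\top$, we also set
\[
R(t)=PD(t),\qquad R'(0)=R(0),\qquad R'(t+1)=\bigl(I-\eta M^*(t)P\bigr)R'(t).
\]
This is the recursion for $R'$ used in the proof in \cite{lwl}. The statement there has $M^*(t+1)$ in place of $M^*(t)$, and the remark at the end of Appendix~\ref{app:eos} covers that version too.

\subsection{Main Theorems and Proof Ideas}

\noindent\textbf{Phase I and Progressive Sharpening:}

\begin{assumption}\label{as:y}
For some $\kappa>0$, we have $|Y^\top v_i|\ge\kappa\sqrt n$ for all $i\le r$.
\end{assumption}

This follows from Assumption 4.2 of \cite{lwl}. Necessarily $\kappa\le1$.

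\begin{theorem}[Progressive sharpening]\label{thm:ps}
There is an absolute constant $C$ with the following property. Suppose $m\ge Cc_1n^2/\lambda_r^2$, and let $T\le\infty$ be the first time at which $\lambda_{\max}(M^*(t))>1/\eta$.
\begin{enumerate}[label=(\roman*)]
\item $\|\Gamma(t)\|\le C/m$ for all $t\le T$.
\item Under Assumption~\ref{as:y}, both $\Lambda(t+1)>\Lambda(t)$ and $\Lambda^*(t+1)>\Lambda^*(t)$ hold whenever
\[
1\le t<T\qquad\text{and}\qquad \|D(t)\|\ge \frac{Cn^{3/2}}{\kappa m\lambda_r}.
\]
\end{enumerate}
\end{theorem}

The last threshold is at most $\lambda_r/(c_1\kappa\sqrt n)$. Hence, if $n=\Omega(\lambda_r^2/(\kappa^2\epsilon^2))$, sharpening continues until time $T$ or until $\|D(t)\|^2=O(\epsilon^2)$. Since $\kappa\le1$, this contains Theorem~1 of \cite{lwl}, which is stated for $\Lambda$, and its formal version, Theorem~3 there, which concerns $\Lambda^*$.

The idea is that $D\approx-\Pi Y$ and $F\approx(I-\Pi)Y$ for a matrix $0\preceq\Pi\preceq(1-\omega)I$, where $\omega>0$ depends on $t$. The growth of the sharpness is driven by $-D^\top F$, and we bound this from below using $\Pi(I-\Pi)\succeq\omega\Pi$. The errors carry the same factor $\omega$, so one estimate covers early and late times.

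\medskip
\noindent\textbf{Edge of Stability (Phases II--IV):}

\begin{assumption}\label{as:gamma}
For some constant $c_2\ge2$, we have $\|\Gamma(t)\|\le c_2/m$ for all $t$.
\end{assumption}

This is Assumption 4.3 of \cite{lwl}. Requiring $c_2\ge2$ loses nothing, since $c_2$ can be enlarged.

\begin{theorem}[Edge of stability]\label{thm:eos}
Suppose that Assumption~\ref{as:gamma} holds, $\lambda_1\ge2\lambda_2$, and $m\ge4c_1c_2^2\,dn^2/\lambda_r^2$. Take any $c_3>0$, and let
\[
\rho\ge\rho_0:=\frac{2c_2}{c_1}\Bigl(\frac1{c_3}+\frac2m\Bigr),\qquad \sigma:=\frac{c_2dn}{2m\lambda_r}.
\]
\begin{enumerate}[label=(\roman*)]
\item If $|D(t_0)^\top v_1|>c_3\sqrt n/m$, then $\Lambda(t_1)<\frac2\eta(1+\rho)$ for some $t_1>t_0$.
\item If $|D(t)^\top v_1|>c_3\sqrt n/m$ and $\Lambda(t+1)\ge\frac2\eta(1+\rho)$, then
\[
|D(t+1)^\top v_1|>(1+\rho)\,|D(t)^\top v_1|.
\]
\item $\displaystyle\|R(t)-R'(t)\|\le\frac{2c_2}{\lambda_r}\sqrt{\frac{c_1dn^3}{m}}$ for all $t$.
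\item $\Lambda(t)\le(1+5\sigma)\Lambda(0)$ for all $t$.
\end{enumerate}
\end{theorem}

Theorem~2 of \cite{lwl} further assumes $\Lambda\le4(1-\beta)/\eta$, $n>c_6\lambda_r\eta$ and $m>\max\{c_4d^2n^2/\lambda_r^2,\,c_5\eta\}$. It concludes (i)--(iii) with some $\rho=O(1)$, some growth factor $1+c_7$, and the bound $O(dn^{3/2}/(\lambda_r\sqrt m))$. We recover it with $c_4=4c_1c_2^2$, $\rho=\rho_0$ and $c_7=2c_2/(c_1c_3)$.

The lower bound on $|D(t_0)^\top v_1|$ is Assumption 4.5 of \cite{lwl}. By (ii), it persists from $t_0$ for as long as the sharpness stays above $\frac2\eta(1+\rho)$, which is how the original proof uses it. One can also read the first two conclusions of \cite{lwl} as claims about arbitrary times, unrelated to that assumption. They then follow from (iv) with $\rho=\max\{\rho_0,5\sigma\}$, and $\sigma=O(m^{-1/2})$ under the width condition of \cite{lwl}.

The proof has three steps. The balance between the layers bounds $\|A\|$, and so bounds $\|D\|$. The dynamics orthogonal to $v_1$ contract, which gives (iii). The scalar recursion along $v_1$ gives (ii), and (i) follows because a bounded sequence cannot keep growing geometrically.

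\section{Discussions and Open Problems}

Theorem~\ref{thm:eos}(iv) shows a limitation of this regime. For fixed $c_3$ and large enough width, the sharpness never reaches $\frac2\eta(1+\rho_0)$. The growth in (ii) can occur only when $\rho<5\sigma$. For this reason we prove (i) and (ii) for every $c_3$, including values that grow with $m$, so that $\rho$ can be as small as $O(1/m)$.

As in \cite{lwl}, the bound on $\Gamma$ is proved up to time $T$ and assumed afterwards. It remains open to determine for which data it holds throughout training. Another open problem is to treat narrower networks, in which the sharpness can change by a constant factor.

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app}

\subsection{Rescaled Dynamics}

The vectors $Y,F,D$ lie in $\operatorname{range}K$, and the symmetric matrices $M,M^*,\Gamma$ vanish on its orthogonal complement. We therefore work on $\operatorname{range}K$, where $K$ is invertible. Put
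\[
\delta=\frac{2\eta}m,\qquad H=\frac{2\eta}nK,\qquad \mu_i=\frac{2\eta\lambda_i}n,\qquad p=\frac A{\sqrt m},\qquad
(Q,e,f,y)=\sqrt{\frac\delta n}\,(WX,D,F,Y),
\]
and write time as a subscript. Then $f=Q^\top p=e+y$ and $\|y\|^2=\delta$. With $w_t=He_t$, a GD step becomes
\[
p_{t+1}=p_t-Q_te_t,\qquad Q_{t+1}=Q_t-p_tw_t^\top .
\]
Let $a_t=\|p_t\|^2$, $\alpha_t=\ip{p_t}{p_{t+1}}$ and $B_t=Q_t^\top Q_t\succeq0$, and define
\[
G_t=B_t-H/d,\qquad S_t=a_tH+B_t,\qquad S_t^*=\alpha_tH+B_t .
\]
Multiplying out the two updates gives
\begin{align}
e_{t+1}&=(I-S_t^*)e_t,\label{eq:e}\\
\alpha_t&=a_t-\ip{e_t}{f_t},\qquad a_{t+1}=\alpha_t-\ip{e_t}{f_t}+\ip{e_t}{B_te_t},\label{eq:a}\\
G_{t+1}-G_t&=-f_tw_t^\top-w_tf_t^\top+a_tw_tw_t^\top .\label{eq:G}
\end{align}
In the original notation, $(G_t,S_t,S_t^*)=\eta\,(\Gamma(t),M(t),M^*(t))$. Initially $a_0=1$, $G_0=0$, $e_0=-y$ and $S_0=(1+\frac1d)H\prec2I$. In particular, $\mu_1<2d/(d+1)$ and $\eta<1/c_1$.

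The next two subsections are independent of each other.

\subsection{Phase I and Progressive Sharpening}

Set $\theta=\delta/\mu_r=n/(m\lambda_r)$. The width condition of Theorem~\ref{thm:ps} reads $\mu_1\theta\le\mu_r/C$, so $\theta\le1/C$. In this subsection $O(\cdot)$ hides absolute constants independent of $C$, and $C$ is chosen large compared with them.

The first lemma proves part (i).

\begin{lemma}\label{lem:gamma}
For $t\le T$, we have $\|e_t\|\le(1-\mu_r/2)^t\|y\|$ and $\|G_t\|=O(\delta)$. For $t<T$,
\begin{equation}\label{eq:crude}
\tfrac12H+B_t\preceq S_t^*\preceq I,\qquad |a_t-1|+|\alpha_t-1|=O(\theta),\qquad \|S_t^*-S_0\|=O(\mu_1\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $t<T$, and suppose the bound on $e_s$ holds for $s\le t$. Then $\|f_s\|\le2\|y\|$ and $\sum_{s\le t}\|e_s\|\|y\|\le2\theta$. By \eqref{eq:a},
\[
\alpha_t\ge1-2\sum_{s\le t}|\ip{e_s}{f_s}|\ge1-8\theta\ge\tfrac12 .
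\]
This gives the first claim in \eqref{eq:crude}, and \eqref{eq:e} then gives the bound on $e_{t+1}$, closing the induction. Since $B_s\preceq I$, summing \eqref{eq:a} gives the second claim. Summing \eqref{eq:G} gives $\|G_t\|=O(\mu_1\theta)$, and hence the third.

We now improve the bound on $G_t$. Let $\Delta_s=f_{s+1}-f_s=-S_s^*e_s$ and $\xi_s=(S_s^*-S_0)e_s$, so that $-(1+\frac1d)w_s=\Delta_s+\xi_s$. Substitute this into the first two terms of \eqref{eq:G}, and use
\[
f_s\Delta_s^\top+\Delta_sf_s^\top=f_{s+1}f_{s+1}^\top-f_sf_s^\top-\Delta_s\Delta_s^\top .
\]
For $t\le T$, summation yields
\begin{equation}\label{eq:telescope}
(1+\tfrac1d)G_t=f_tf_t^\top+\sum_{s<t}\bigl(f_s\xi_s^\top+\xi_sf_s^\top\bigr)+\sum_{s<t}\bigl((1+\tfrac1d)a_sw_sw_s^\top-\Delta_s\Delta_s^\top\bigr).
\end{equation}
The first term has norm at most $4\delta$. The first sum has norm $O(\mu_1\theta^2)=O(\delta)$. Finally, $\frac12H\preceq S_s^*\preceq I$ implies
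\[
\|w_s\|^2+\|\Delta_s\|^2\le5\ip{e_s}{S_s^*e_s}\le5\bigl(\|e_s\|^2-\|e_{s+1}\|^2\bigr),
\]
so the second sum also has norm $O(\delta)$.
\end{proof}

Now fix $1\le t<T$ and put $\omega=1-(1-\mu_r/4)^t>0$. By Lemma~\ref{lem:gamma} and $f_t=-\sum_{s<t}S_s^*e_s$,
\begin{equation}\label{eq:path}
\sum_{s<t}\|e_s\|\le\frac{4\omega\|y\|}{\mu_r},\qquad \|f_t\|=O\Bigl(\frac{\mu_1\omega\|y\|}{\mu_r}\Bigr).
\end{equation}
Let $N$ be either $H$ or $S_t/(a_t+\frac1d)$. The first choice will treat $\Lambda^*$ and the second will treat $\Lambda$. In both cases $\|N-H\|=O(\delta)$.

\begin{lemma}\label{lem:poly}
There is a polynomial $\Pi$ in $N$ such that $0\preceq\Pi\preceq(1-\omega)I$ and $\|e_t+\Pi y\|=O(\omega\theta\|y\|)$.
\end{lemma}

\begin{proof}
Since $S_s^*=(\alpha_s+\frac1d)H+G_s$, there is $\zeta=O(\delta)$ with $\|S_s^*-(\alpha_s+\frac1d)N\|\le\zeta$ for all $s<t$. The commuting matrices $L_s=(1+\zeta)I-(\alpha_s+\frac1d)N$ therefore satisfy
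\[
0\preceq I-S_s^*\preceq L_s\preceq I-S_s^*+2\zeta I\preceq(1-\mu_r/4)I,
\]
where the last step uses $\delta\le\mu_r/C$. Take $\Pi=L_{t-1}\cdots L_0$. We have $\|e_{s+1}-L_se_s\|\le2\zeta\|e_s\|$, so $\|e_t+\Pi y\|\le2\zeta\sum_{s<t}\|e_s\|$. Now apply \eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ps}(ii)]
Let $v$ be a top unit eigenvector of $N$, with $v=v_1$ if $N=H$. Its eigenvalue $\nu$ is at least $\mu_1/2$. It suffices to prove $v^\top(S_{t+1}-S_t)v>0$. For the first choice of $N$ this is the claim about $\Lambda^*$. For the second it gives $\eta\Lambda(t+1)\ge v^\top S_{t+1}v>\eta\Lambda(t)$.

Write $e=e_t$ and $f=f_t$. Up to errors of norm $O(\omega\theta\|y\|)$, we have $-e=\Pi y$ and $f=(I-\Pi)y$. Since $\Pi(I-\Pi)\succeq\omega\Pi\succeq0$ and $v$ is an eigenvector of $\Pi$,
\[
-\ip ef\ge-\omega\ip ey-O(\omega\theta\delta),\qquad -\ip ve\ip vf\ge-O(\omega\theta\delta).
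\]
Dropping the nonnegative last terms of \eqref{eq:a} and \eqref{eq:G}, we obtain
\begin{equation}\label{eq:rise}
\tfrac12v^\top(S_{t+1}-S_t)v\ \ge\ -\ip ef\ip{Hv}v-\ip{Hv}e\ip vf\ \ge\ \nu\omega\bigl(-\ip ey-O(\theta\delta)\bigr).
\end{equation}
In the second step we replaced $Hv$ by $\nu v$. This costs $O(\delta\|e\|\|f\|)$, which is $O(\nu\omega\theta\delta)$ by \eqref{eq:path}.

To bound $-\ip ey$, apply Lemma~\ref{lem:poly} with $N=H$. Then $\Pi v_i=\pi_iv_i$ with $\pi_i\ge0$, and Assumption~\ref{as:y} gives
\[
\ip{\Pi y}y=\sum_i\pi_i\ip y{v_i}^2\ge\kappa\|y\|\sum_i\pi_i|\ip y{v_i}|\ge\kappa\|y\|\|\Pi y\|.
\]
Thus $-\ip ey\ge\kappa\|y\|\|e\|-O(\theta\delta)$. The right side of \eqref{eq:rise} is therefore positive when $\|e\|\ge C\theta\|y\|/\kappa$. This is the stated condition on $\|D(t)\|$.
\end{proof}

\subsection{Edge of Stability (Phases II--IV)}\label{app:eos}

Assume the hypotheses of Theorem~\ref{thm:eos}, and put $g=\eta c_2/m$, so that $\|G_t\|\le g$. The width condition and $\lambda_r\le c_1n$ give $\sigma\le1/(8c_2)$. Hence
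\begin{equation}\label{eq:small}
\delta\le g=\frac{\sigma\mu_r}d\le\sigma\le\frac1{16},\qquad
\frac{1-\sigma}dH\preceq B_t\preceq\frac{1+\sigma}dH,\qquad
\|B_t\|\le\frac{2(1+\sigma)}{d+1}.
\end{equation}

We first bound the trajectory, which proves part (iv).

\begin{lemma}\label{lem:apriori}
For all $t$, we have $S_t\preceq(1+5\sigma)S_0$ and $\|D(t)\|+\sqrt n\le2\sqrt{\lambda_1m/d}$.
\end{lemma}

\begin{proof}
Consider the imbalance $\Phi_t=a_t-\tr(H^{-1}G_t)$. It satisfies $\Phi_0=1$ and $|\Phi_t-a_t|\le rg/\mu_r\le\sigma$. By \eqref{eq:a} and \eqref{eq:G},
\[
\Phi_{t+1}-\Phi_t=\ip{e_t}{(B_t-a_tH)e_t}.
\]
Also, \eqref{eq:a} and $\|B_t\|\le\frac32$ give $a_{t+1}-a_t\le2\|e_t\|\|y\|-\frac12\|e_t\|^2\le2\delta$. If $a_t\ge1+\sigma$, then $\Phi_{t+1}\le\Phi_t$ by \eqref{eq:small}. Otherwise $\Phi_{t+1}\le a_t+2\delta+\sigma\le1+4\sigma$. By induction $\Phi_t\le1+4\sigma$, so $a_t\le1+5\sigma$. The first claim follows.

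By Cauchy--Schwarz, $\|f_t\|^2\le a_t\|B_t\|\le2\mu_1/d$. Moreover $\|y\|^2\le\mu_1/(16d)$ by \eqref{eq:small}. Thus $\|e_t\|+\|y\|\le\|f_t\|+2\|y\|\le2\sqrt{\mu_1/d}$, and rescaling gives the second claim.
\end{proof}

If $d=1$, the theorem is now proved. Indeed $R=R'=0$, and $5\sigma=5c_2/(2c_1m)<\rho$, so (iv) implies (i) and (ii). From now on let $d\ge2$. Then $\|B_t\|\le\frac34$, and \eqref{eq:a} shows that $\alpha_t-a_t$ and $a_{t+1}-\alpha_t$ are both at most $\|e_t\|\|y\|-\frac14\|e_t\|^2\le\delta$. That is,
\begin{equation}\label{eq:alpha}
a_{t+1}-\delta\le\alpha_t\le a_t+\delta .
\end{equation}

The next lemma is part (iii).

\begin{lemma}\label{lem:bulk}
For all $t$, we have $\|R(t)\|\le2\sqrt n$ and
\[
\|R(t)-R'(t)\|\le4\sigma\sqrt{\frac{\lambda_1m}d}=\frac{2c_2}{\lambda_r}\sqrt{\frac{c_1dn^3}m}.
\]
\end{lemma}

\begin{proof}
Let $\tau=\mu_r/(2d)\le\frac12$, so that $g/\tau=2\sigma$. By \eqref{eq:alpha}, $\alpha_t\ge-\delta\ge-2\sigma/d$ and $S_t^*\preceq S_t+\delta H$. With \eqref{eq:small} and Lemma~\ref{lem:apriori}, this gives
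\begin{equation}\label{eq:sandwich}
\tau I\preceq S_t^*\preceq(1+6\sigma)S_0 .
\end{equation}
Since $\lambda_1\ge2\lambda_2$, we have $PS_0P\preceq P$. Hence $U_t=P(I-S_t^*)P$ has norm at most $\max\{1-\tau,6\sigma\}=1-\tau$.

Write $u_t=D(t)^\top v_1$. We have $D(t+1)=(I-S_t^*)D(t)$ and $PS_t^*v_1=PG_tv_1$, so
\begin{gather*}
R(t+1)=U_tR(t)-u_tPG_tv_1,\\
PR'(t+1)=U_tPR'(t),\qquad v_1^\top R'(t+1)=v_1^\top R'(t)-v_1^\top G_tPR'(t).
\end{gather*}
Thus $\|PR'(t)\|\le(1-\tau)^t\sqrt n$. Summing two geometric series and using Lemma~\ref{lem:apriori},
\[
\|R(t)-PR'(t)\|+|v_1^\top R'(t)|\le\frac g\tau\Bigl(\sup_s|u_s|+\sqrt n\Bigr)\le4\sigma\sqrt{\frac{\lambda_1m}d}.
\]
This bounds $\|R(t)-R'(t)\|$. The right side is at most $\sqrt n$ by the width condition, so also $\|R(t)\|\le2\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eos}(i) and (ii)]
The component of \eqref{eq:e} along $v_1$ is
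\[
u_{t+1}=(1-v_1^\top S_t^*v_1)\,u_t-v_1^\top G_tR(t).
\]
Since $\eta\Lambda(t+1)\le(a_{t+1}+\frac1d)\mu_1+g$ and $\delta\mu_1\le2g$, inequality \eqref{eq:alpha} gives
\[
v_1^\top S_t^*v_1\ge(a_{t+1}-\delta+\tfrac1d)\mu_1-g\ge\eta\Lambda(t+1)-4g .
\]
Under the hypotheses of (ii), we therefore have
\[
|u_{t+1}|\ge(1+2\rho-4g)|u_t|-2g\sqrt n>\Bigl(1+2\rho-4g-\frac{2gm}{c_3}\Bigr)|u_t|\ge(1+\rho)|u_t|.
\]
The last step holds because $4g+2gm/c_3=\eta c_1\rho_0\le\rho$. This proves (ii).

If (i) failed, then (ii) would apply at every $t\ge t_0$ by induction, and $|u_t|$ would tend to infinity. This contradicts Lemma~\ref{lem:apriori}.
\end{proof}

\noindent\textbf{Remark (the other indexing of $R'$).} Let $R''(0)=R(0)$ and $R''(t+1)=(I-S_{t+1}^*P)R''(t)$. Assume the width condition $m\ge c_4d^2n^2/\lambda_r^2$ of \cite{lwl}, with $c_4$ large in terms of $c_1$ and $c_2$. We show that (iii) holds for $R''$ up to an absolute factor. The case $d=1$ is again trivial.

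First, $\|I-S_t^*\|^2\le1+\tau/2$. If $\|S_0\|\le1$, this is immediate from \eqref{eq:sandwich}. Otherwise $\eta>1/(4c_1)$, so $\sigma/\tau\le2c_1c_2/c_4$ is small, and \eqref{eq:sandwich} gives $\|I-S_t^*\|\le1+12\sigma$, which suffices. Hence $\|e_t\|^2\le(1+\tau/2)^t\delta$, and by \eqref{eq:a},
\[
\|U_{t+1}-U_t\|\le2|\alpha_{t+1}-\alpha_t|+2g=O\bigl(g(1+\tau/2)^t\bigr).
\]
Subtracting the recursions for $PR''$ and $PR'$ now gives
\[
\|PR''(t)-PR'(t)\|\le\sum_{s<t}\|U_{s+1}-U_s\|(1-\tau)^s\sqrt n=O(\sigma\sqrt n).
\]
As in Lemma~\ref{lem:bulk}, the $v_1$-components of $R'$ and $R''$ are each at most $2\sigma\sqrt n$ in absolute value. So $\|R''(t)-R'(t)\|=O(\sigma\sqrt n)$, and $\sqrt n\le2\sqrt{\lambda_1m/d}$ by Lemma~\ref{lem:apriori}.

\end{document}
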